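# Between Full and Hamming Manipulation in the Aggregation of Binary Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A society must choose a feasible combination of yes/no positions on $m$ issues. Dokow and Falik showed that every feasible set has anonymous aggregators under which a liar cannot gain on one issue without losing on another. We determine how much she can gain per unit lost. For every feasible set and at least three voters, we find the exact worst ratio of gain to loss over their aggregators with lexicographic tie-breaking. Their nearest neighbour aggregators of this kind are Hamming strategy-proof for all weights precisely when the feasible set is a product of a delta-matroid and two-point spaces.

We also prove that other aggregators cannot do much better on all feasible sets. With uniform weights and an even number of voters, the best ratio that anonymous Pareto aggregators can guarantee is $m-O(\log m)$. With any number $n\ge2$ of voters, anonymity and surjectivity alone force a ratio of $\Omega(m^{1/3})$ on a cycle. For each fixed $n\ge 2$ the optimum on the cycle is $\Theta(\sqrt m)$.

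## 1 Introduction

Rankings, committees, verdicts and facility locations can all be encoded as points of a set $X\subseteq\{0,1\}^m$ of feasible evaluations. Each voter reports a point of $X$, and an aggregator selects a point of $X$ for the society. A voter who lies may turn some issues in her favour and others against her. The definitions of strategy-proofness differ in which of these trades they forbid.

Dokow and Falik [DF12] considered three definitions. A *partial* manipulation gains something. A *Hamming* manipulation gains more than it loses. A *full* manipulation gains something and loses nothing. Their main theorem [DF12, Theorem 4.2] says that full manipulations can be prevented on every $X$: decide each issue by a monotone vote, and move to the nearest feasible evaluation, breaking ties consistently. They proved the same for the social welfare maximizer [DF12, Theorem 4.3]. They left open the characterization of the spaces on which their aggregators also prevent Hamming manipulations.

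Their theorem still allows a lie that sacrifices one issue and wins the other $m-1$. We therefore call a lie a *$\lambda$-manipulation* if its gain exceeds $\lambda$ times its loss, and look for the least $\lambda$ at which such lies can be excluded.

### 1.1 Example of a manipulation

Take the space of the doctrinal paradox, $X=\{000,100,010,111\}$. Accept the first issue by majority, the second by unanimity, and the third on a single vote. Then move to the nearest feasible evaluation, breaking ties in favour of acceptance.

| | Truthful profile | Voter 3 lies |
|---|---|---|
| Voter 1 | 000 | 000 |
| Voter 2 | 111 | 111 |
| Voter 3 | 100 | 000 |
| Issue-by-issue vote | 101 | 001 |
| Outcome | 111 | 000 |

Table 1: A lie that gains two issues and loses one

This is a $\lambda$-manipulation exactly when $\lambda<2$.

### 1.2 Earlier work

Freedom from partial manipulation is equivalent to independence together with monotonicity, and on many spaces it forces a dictatorship among unanimous aggregators [NP10, DL07]. For rankings, freedom from full manipulation was developed by Bossert and Sprumont [BS14] and is known as betweenness strategy-proofness.

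The Hamming notion for rankings is studied in [Ath16, ABE25]. Lederer [Led26] proved it incompatible with anonymity and the Pareto condition when there are at least five alternatives and $n$ is even, or four alternatives and $4\mid n$. He also studies the incentive ratio, which compares total utilities and differs from our ratio. Our impossibility theorems concern other spaces and do not imply his.

Schummer and Vohra [SV02] showed that onto strategy-proof rules on a circle are dictatorial. Dokow, Feldman, Meir and Nehama [DFMN12] showed that they are nearly dictatorial on long discrete cycles. The latter result is the unweighted case $\lambda=1$ of our Theorem 5.3, with better constants.

### 1.3 Structure of the paper and results

#### 1.3.1 Structure

Section 2 sets up the model. Section 3 treats $\lambda$-manipulation on an arbitrary space, Section 4 treats Hamming manipulation, and Section 5 contains the impossibility theorems.

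#### 1.3.2 Results

In the first two items ties are broken lexicographically, and the converse statements assume $n\ge3$.

- **$\lambda$-manipulation.** We define a geometric parameter $\rho_\omega(X)$ and show that it is exactly the worst ratio of gain to loss over the aggregators of [DF12] (Theorem 3.2). With uniform weights it is bounded independently of $m$ if $X$ is defined by boundedly many linear constraints with bounded integer coefficients.

- **Hamming manipulation.** For given voter weights, the whole family is free of Hamming manipulation if and only if the edges of the polytope $\operatorname{conv}X$ satisfy a balance condition (Theorem 4.2). The nearest neighbour aggregators that use the voters' own weights are free of it, for all weights, if and only if $X$ is a product of a delta-matroid and two-point spaces (Theorem 4.5).

- **Impossibility.** Table 2 bounds the least $\lambda\ge1$ that can be guaranteed on every $X\subseteq\{0,1\}^m$. The parameter $\Lambda$ depends only on the weights, and equals $m-1$ when they are uniform. On unweighted cycles the last lower bound has the right order for each fixed $n$ (Theorem 5.10).

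| Aggregators allowed | Lower bound | Upper bound |
|---|---|---|
| Anonymous and Pareto (uniform weights, $n$ even, $m\ge10$) | $m-\lceil\log_2m\rceil-3$ | $m-1$ |
| Corrections of majority ($n\ge3$ odd) | $(\Lambda-2)/3$ | $\max(1,\Lambda)$ |
| Anonymous and onto ($n\ge2$) | $\Omega\big(\max(\Lambda^{1/3},\sqrt{\Lambda/n})\big)$ | $\max(1,\Lambda)$ |

Table 2: The best ratio available on all spaces

## 2 The setting

The issues are $J=\{1,\dots,m\}$, the voters are $N=\{1,\dots,n\}$, and $X\subseteq\{0,1\}^m$ is nonempty. For evaluations $z,w$, let $z\triangle w$ be the set of issues on which they differ. Let $[z,w]$ be the subcube of evaluations that agree with both outside $z\triangle w$. We write $z\oplus B$ for $z$ with the issues in $B$ flipped, and $1_B$ for the indicator of $B$. For positive weights $\omega$, put $\omega(B)=\sum_{j\in B}\omega_j$ and $d_\omega(z,w)=\omega(z\triangle w)$.

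An *aggregator* is a map $f:X^n\to X$. It is *anonymous* if it is invariant under permutations of the voters. It is *Pareto* if it follows the voters on every issue on which they all agree.

As in [DF12], $\mathbb M$ is the set of maps $g:X^n\to\{0,1\}^m$ in which each $g_j$ is a nondecreasing function of the votes on issue $j$. A *quota rule* is a member of $\mathbb M$ that accepts issue $j$ when it has at least $q_j$ votes, where $1\le q_j\le n$. An aggregator is a *correction* of $g$ if it agrees with $g$ whenever the value of $g$ is feasible.

### 2.1 Gains and losses

For $x,z,w\in X$ define
$$G=\{j: x_j=w_j\ne z_j\},\qquad L=\{j:x_j=z_j\ne w_j\}.$$
If a voter with opinion $x$ changes the outcome from $z$ to $w$ by lying, these are the issues she gains and loses.

**Definition 2.1:** Such a lie is a *$\lambda$-manipulation* if $\omega(G)>\lambda\,\omega(L)$. An aggregator that admits none is *$\lambda$-manipulation free* ($\lambda$-MF). ∎

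The case $\lambda=0$ is partial manipulation. A 1-MF aggregator is called *Hamming manipulation free* ($\omega$-HMF). An aggregator is free of full manipulation if and only if it is $\lambda$-MF for some finite $\lambda$.

### 2.2 Linear aggregators

Ties are broken lexicographically, by a fixed order of the issues and a preferred value for each.

**Definition 2.2:** An aggregator is *linear* if it selects the $z\in X$ maximizing $c\cdot z$, where each $c_j$ is a nondecreasing real function of the votes on issue $j$. ∎

The tie-breaking can be implemented by adding a small fixed vector to $c$. We may thus assume that the maximizer is unique for every combination of values of the $c_j$.

For positive weights $\nu$, let $h_\nu(v)$ be the point of $X$ nearest to $v$ under $d_\nu$. The class $\mathbb H^1$ of [DF12] consists of the aggregators $h_\nu\circ g$ with $g\in\mathbb M$. These are linear, with $c_j=\nu_j(2g_j-1)$. The social welfare maximizer is linear too, with $c_j=\nu_j\sum_i(2x^i_j-1)$.

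The following lemma will turn geometric obstructions into manipulations.

**Lemma 2.3:** *Let $n\ge3$, $x,z,w\in X$, $y\in\{z,w\}$ and $v,u\in[z,w]$. Suppose that $x=v$ and $y=u$ on $v\triangle u$. Then there are a quota rule and reports of $n-1$ voters such that the rule returns $v$ when the last voter reports $x$, and $u$ when she reports $y$.*

**Proof:** Let one voter report $z$ and $n-2$ voters report $w$. Outside $z\triangle w$ take $q_j=2$, so that these voters prevail. On $j\in z\triangle w$ they cast $s_j\in\{1,n-2\}$ positive votes. Take $q_j=s_j$ if $v_j=u_j=1$, take $q_j=s_j+2$ if $v_j=u_j=0$, and take $q_j=s_j+1$ otherwise. The last voter then decides exactly the issues of $v\triangle u$. ∎

## 3 $\lambda$-manipulation

### 3.1 Motivation

A lie can only weaken the support for the liar's true positions. Her gains must therefore be forced, through the constraints, by her losses. The next definition makes this precise.

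### 3.2 The exact ratio

**Definition 3.1:** A triple $(x,z,w)\in X^3$ with $z\ne w$ is *reducible* if some nonzero real vector $e$ supported on $G$ satisfies
$$z+e\in\operatorname{conv}X,\qquad w-e\in\operatorname{conv}X.$$
Let $\rho_\omega(X)$ be the maximum of $\omega(G)/\omega(L)$ over irreducible triples, or $0$ if there are none. ∎

If $L=\emptyset$, the vector $e=w-z$ shows that the triple is reducible. So $\rho_\omega(X)$ is finite, and it is at most $m-1$ for uniform weights.

**Theorem 3.2:** *For every $X$ and $\omega$, every linear aggregator is $\rho_\omega(X)$-MF. Conversely, if $n\ge3$ and $0\le\lambda<\rho_\omega(X)$, there are weights $\nu$ and a quota rule $g$ such that $h_\nu\circ g$ has a $\lambda$-manipulation.*

**Proof:** Suppose that a voter with opinion $x$ changes the objective from $c$ to $c'$ and the outcome from $z$ to $w\neq z$. Assume that $e$ witnesses reducibility. Since the maximizers are unique,
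$$c\cdot e<0<c'\cdot e .$$
Take $j\in G$. If $x_j=1$, then $z_j=0$ forces $e_j\ge0$, and monotonicity gives $c'_j\le c_j$. If $x_j=0$, both inequalities are reversed. Thus $c'\cdot e\le c\cdot e$, a contradiction. The triple is irreducible, which proves the first assertion.

For the converse, take an irreducible triple with $\omega(G)>\lambda\omega(L)$. By negating issues, assume that $z=0$. Put
$$P=\{p\in X\setminus\{z\}:p=z\text{ outside }G\},\qquad Q=\{q\in X\setminus\{w\}:q=w\text{ outside }G\}.$$
The vectors $(p-z)/\|p-z\|_1$ for $p\in P$, and $(w-q)/\|w-q\|_1$ for $q\in Q$, lie in the probability simplex on $G$. A point common to the convex hulls of these two families would witness reducibility, because all the denominators are at least 1.

The hulls are therefore disjoint and can be strictly separated. An affine function on the simplex is the restriction of a linear one. Hence there is $c\in\mathbb R^G$ with
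$$c\cdot(p-z)<0\quad(p\in P),\qquad c\cdot(w-q)>0\quad(q\in Q).$$
This also holds if $P$ or $Q$ is empty. After a perturbation, no $c_j$ is zero.

Let $\nu_j=|c_j|$ on $G$, and let every other weight exceed $\nu(G)$. On $G$, let $v_j=u_j=1$ if $c_j>0$ and $v_j=u_j=0$ otherwise. Outside $G$, let $v=z$ and $u=w$.

A feasible point nearest to $v$ must lie in $P\cup\{z\}$. On that set the distance from $v$ to $p$ is a constant minus $c\cdot p$. So $h_\nu(v)=z$, and likewise $h_\nu(u)=w$. Finally $v\triangle u=L$, and $v=x$ there. Lemma 2.3 with $y=w$ gives the manipulation. ∎

The theorem of [DF12] also allows ties to be broken by an arbitrary order on $X$. Theorem 3.2 does not extend that far. For the $k$-subsets of a $2k$-set with uniform weights, Section 4 gives $\rho_\omega(X)\le1$. Now let the order begin with complementary sets $z,w$. The all-ones vector is corrected to $z$, and after deleting one element $j\in z$ it is corrected to $w$. A voter whose set contains $j$ and $k-1$ elements of $w$ gains $2k-2$ issues from this deletion and loses two.

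### 3.3 Linear constraints

**Corollary 3.3:** *Let $A$ be a $k\times m$ integer matrix with entries of absolute value at most $\Delta\in\{1,2,\dots\}$. Let $X=\{x\in\{0,1\}^m:\alpha\le Ax\le\beta\}$ be nonempty. With uniform weights, every linear aggregator on $X$ is $\big((2k\Delta+1)^k-1\big)$-MF.*

**Proof:** We use the Steinitz lemma in the manner of [EW18]. It states that vectors of $\mathbb R^k$ with norm at most $\Delta$ and sum zero can be ordered so that all partial sums have norm at most $k\Delta$, for any norm [GS80]. In a minimal zero-sum sequence the nonempty partial sums are distinct. So a minimal zero-sum sequence of integer vectors from $[-\Delta,\Delta]^k$ has at most $K=(2k\Delta+1)^k$ terms.

Let $(x,z,w)$ be irreducible, and put $\delta=A(w-z)$. List the signed columns $(w_j-z_j)A_j$ for $j\in z\triangle w$. For each row $i$, append $|\delta_i|$ copies of the $i$th unit vector multiplied by $-\operatorname{sign}\delta_i$. The list sums to zero. Partition it into minimal zero-sum parts.

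Let $B\neq\emptyset$ be the set of issues occurring in one part. Let $e$ equal $w-z$ on $B$ and zero elsewhere. Then $Ae$ lies coordinatewise between $0$ and $\delta$, so $z+e$ and $w-e$ are feasible. By irreducibility $B$ meets $L$. Hence $|G|+|L|\le K|L|$. ∎

For a single budget constraint with integer costs at most $\Delta$, the ratio is thus at most $2\Delta$, however many projects there are.

### 3.4 Unequal weights

Order the issues so that $\omega_1\ge\dots\ge\omega_m$, and define
$$\Lambda(\omega)=\max_j\frac{\omega_{j+1}+\dots+\omega_m}{\omega_j}.$$
The weights $\nu_j=2^{-j}$ give the sequential priority procedure [Lis04].

**Proposition 3.4:** *For every $X$ and $g\in\mathbb M$, the correction $h_\nu\circ g$ with $\nu_j=2^{-j}$ is $\Lambda(\omega)$-MF.*

**Proof:** Let a voter with opinion $x$ change the value of $g$ from $v$ to $u$, and the outcome from $z$ to $w\ne z$. Let $j$ be the first issue of $z\triangle w$. Since $\nu_j$ exceeds the total $\nu$-weight of the later issues, $z_j=v_j$ and $w_j=u_j$. Thus $v_j\ne u_j$, and monotonicity gives $x_j=v_j$. So issue $j$ is lost, and only later issues can be gained. ∎

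## 4 Hamming manipulation

### 4.1 Main results

A pair of distinct points $z,w\in X$ is an *edge* if they are the only maximizers over $X$ of some linear function.

**Lemma 4.1:** *Let $c,c'$ differ only in coordinate $j$ and have unique maximizers $z\ne w$. Then $z,w$ is an edge, and $(c'_j-c_j)(w_j-z_j)>0$.*

**Proof:** The inequality follows from $c\cdot(w-z)<0<c'\cdot(w-z)$. Changing $c_j$ does not affect comparisons between points that agree on $j$. So for every value of $c_j$, each of $z,w$ is the unique best point on its side of issue $j$. At an intermediate value they tie. ∎

Call an edge $z,w$ *$\omega$-balanced* if every $x\in X$ agrees with $z$ on all of $z\triangle w$, or agrees with $w$ on all of it, or satisfies $d_\omega(x,z)=d_\omega(x,w)$.

**Theorem 4.2:** *For every $X$, $\omega$ and $n\ge3$, the following are equivalent: (a) every edge is $\omega$-balanced; (b) every linear aggregator is $\omega$-HMF; (c) every aggregator in $\mathbb H^1$ is $\omega$-HMF. The implication (a)⇒(b) holds for all $n$.*

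**Proof:** Assume (a). Pass from the truthful objective to the manipulated one, changing one coordinate at a time. By Lemma 4.1, each change of the maximizer runs along an edge, and the liar loses the issue whose coefficient was changed. By balance she gets no closer to the outcome in that step. This proves (b), and (b) implies (c).

Assume (c), so that $\rho_\omega(X)\le1$ by Theorem 3.2. Let $z,w$ be an edge, and let $x$ be such that both $G$ and $L$ are nonempty. If $z+e$ and $w-e$ lie in $\operatorname{conv}X$, they both maximize the linear function defining the edge. So $e$ is a multiple of $w-z$, and if it vanishes on $L$ it is zero. Hence $(x,z,w)$ is irreducible, and by symmetry so is $(x,w,z)$. It follows that $\omega(G)=\omega(L)$. ∎

A designer who knows $\omega$ can use the same weights in the correction, as in [DF12, Section 5]. The spaces on which this always succeeds have a classical description.

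**Definition 4.3:** ([Bou87]) $X$ is a *delta-matroid* if for all $z,w\in X$ and $j\in z\triangle w$ there is $l\in z\triangle w$, possibly equal to $j$, with $z\oplus\{j,l\}\in X$. ∎

The next lemma is part of the Gelfand–Serganova description of these polytopes [GS87]. We include its short proof.

**Lemma 4.4:** *The ends of an edge of a delta-matroid differ in at most two issues.*

**Proof:** Let $c$ define the edge $z,w$, and put $a_l=c_l(w_l-z_l)$. Choose $j\in z\triangle w$ with $|a_j|$ largest. Exchanging $z$ and $w$ if necessary, assume that $a_j\ge0$. The feasible point $z\oplus\{j,l\}$ of Definition 4.3 is at least as good as $z$, so it equals $w$. ∎

**Theorem 4.5:** *For every $X$ and $n\ge3$, the following are equivalent:*

*(a) Up to the order of the issues, $X$ is the Cartesian product of a delta-matroid and zero or more spaces with two points each.*

*(b) For all positive weights $\omega$ and all $g\in\mathbb M$, the aggregator $h_\omega\circ g$ is $\omega$-HMF.*

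*(c) For all positive weights $\omega$ and all quota rules $g$, the aggregator $h_\omega\circ g$ is $\omega$-HMF.*

*The delta-matroid may have no issues. The implication (a)⇒(b) holds for all $n$.*

**Proof:** (a)⇒(b). A voter with opinion $x$ can change the value of $g$ only by flipping issues away from $x$. Perform these flips one at a time. Suppose that the flip from $v$ to $v\oplus\{j\}$ changes the nearest point from $z$ to $w$. By Lemma 4.1, $z,w$ is an edge and $z_j=v_j=x_j$.

An edge of a product is an edge of one factor, with the other coordinates fixed. If that factor has two points, then $x$ agrees with $z$ on it and nothing is gained. Otherwise $z\triangle w$ is $\{j\}$ or $\{j,l\}$, by Lemma 4.4. In the latter case, the optimality of $z$ before the flip and of $w$ after it gives
$$\omega_j+\varepsilon\omega_l\ge0\ge-\omega_j+\varepsilon\omega_l$$
for some $\varepsilon=\pm1$. Thus $\omega_l\le\omega_j$. In no step does the outcome get closer to $x$.

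(b)⇒(c) is immediate.

(c)⇒(a). Call issues $j,l$ *twins* if $x_j+x_l \bmod 2$ is constant on $X$. For $z,w\in X$, the set $z\triangle w$ is a union of twin classes. Call $(z,w,j)$ *minimal* if $j\in z\triangle w$ and $w$ is the only feasible point of $[z,w]$ that differs from $z$ on $j$.

*Claim: if $(z,w,j)$ is minimal, then $D=z\triangle w$ has at most two elements or is a single twin class.*

Suppose not. By negating issues, assume that $z=0$ and $w=1_D$. We will choose weights on $D$, and give every other issue a weight exceeding $\omega(D)$. Then $h_\omega$ maps $[z,w]$ into itself.

*Case 1: $D\setminus\{j\}$ contains two issues that are not twins.* Name them $l,l'$ so that some $x\in X$ has $x_l=0$ and $x_{l'}=1$. Put $s=|D|-1$. Give $j$ the weight $2s-1$, and each other issue of $D$ the weight 2.

The point $1_{\{j\}}$ is at distance $2s-1$ from $z$, and farther from all other feasible points. For $i\in D\setminus\{j\}$, the point $1_{\{j,i\}}$ is at distance $2s-2$ from $w$. By minimality it is at distance at least $2s-1$ from all other feasible points. So
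$$h_\omega(1_{\{j\}})=z,\qquad h_\omega(1_{\{j,l\}})=h_\omega(1_{\{j,l'\}})=w.$$
Issue $j$ together with any other issue of $D$ carries more than half the weight of $D$. If $x_j=1$, then $x$ strictly prefers $w$, and by Lemma 2.3 she can change $1_{\{j\}}$ into $1_{\{j,l\}}$ under some quota rule. If $x_j=0$, then she strictly prefers $z$, and can likewise change $1_{\{j,l'\}}$ into $1_{\{j\}}$. Both contradict (c).

*Case 2: the issues of $C=D\setminus\{j\}$ are twins.* Then $j$ is not their twin. Pick $l\in C$ and $x\in X$ with $x_j\ne x_l$. Put $\omega_j=\omega_l=2$, and give the nonempty set $C\setminus\{l\}$ total weight 3.

The only possible feasible points of $[z,w]$ are $z,1_C,w$. Their distances from $1_{\{l\}}$ are $2,3,5$, and their distances from $1_{\{j,l\}}$ are $4,5,3$. By Lemma 2.3, the vote of $x$ on $j$ can be made to decide between $z$ and $w$. Truthfully she obtains the one that agrees with her on $j$. She prefers the other, which agrees with her on $C$. This contradicts (c) and proves the claim.

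Now let $z,w\in X$ and $j\in z\triangle w$ be arbitrary. Among the feasible points of $[z,w]$ that differ from $z$ on $j$, let $w'$ differ from $z$ on the fewest issues. Then $(z,w',j)$ is minimal. If the twin class $C$ of $j$ has at least three elements, the claim gives $w'=z\oplus C$. So every nonconstant class of size at least three can be flipped at every feasible point, and splits off as a two-point factor. For all other $j$ the claim gives $|z\triangle w'|\le2$. The remaining factor is therefore a delta-matroid. ∎

### 4.2 Examples

**Committees and matroids.** The bases of a matroid form a delta-matroid, and so do its independent sets. This covers committees of a fixed size and spanning trees. Under uniform weights every edge of length at most two is balanced. So by Theorem 4.2 and Lemma 4.4, the social welfare maximizer is HMF on every delta-matroid with uniform weights. The committee case is [DF12, Claim 5.8].

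**Isolated infeasible points.** If no two infeasible evaluations differ in just one issue, Definition 4.3 holds. This covers rankings of three alternatives (compare [DF12, Claim 5.6]) and the classification space $\{0,1\}^4\setminus\{0110,1001\}$.

**Preference aggregation.** With at least four alternatives there are no twins. Reversing the top and bottom alternatives of a ranking changes at least three issues. So condition (a) of Theorem 4.5 fails.

## 5 Impossibility theorems

### 5.1 Motivation

The converse statements above concern one family of aggregators. We now allow arbitrary ones.

Our spaces are built from cycles. Let $c_t=1^t0^{p-t}$ for $0\le t\le p$, and let $c_{t+p}$ be the complement of $c_t$, with indices modulo $2p$. Suppose that the $p$ issues have weights at most 1, with sum $T$. Then the points $c_t$ lie on a circle of length $2T$, consecutive points are at most 1 apart, and $d=d_\omega$ is arc distance. We call this space a *$T$-cycle*.

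For any $\omega$, we obtain a $T$-cycle with $T=\Lambda(\omega)+1$. Take the index $j$ attaining $\Lambda(\omega)$, hold the earlier issues constant, and rescale so that $\omega_j=1$.

An *option* of a voter is an outcome she can obtain by varying her own report. Let $f$ be $\lambda$-MF on a $T$-cycle, with $\lambda\ge1$. If a voter reporting $x$ obtains $z$ and has the option $w$, then:

- **(P1)** If $w\ne z$, then $w$ is not on a shortest arc from $x$ to $z$.
- **(P2)** $d(x,z)\le\lambda\, d(x,w)$.
- **(P3)** Moving her report to $z$ leaves the outcome unchanged.

A failure of (P1) is a full manipulation. Property (P2) follows from
$$d(x,z)-d(x,w)=\omega(G)-\omega(L)\le(\lambda-1)\omega(L)\le(\lambda-1)d(x,w).$$
Property (P3) is (P2) applied at the new report. It shows that an onto $f$ is *unanimous*, that is, $f(z,\dots,z)=z$ for all $z$.

### 5.2 Pareto aggregators

**Theorem 5.1:** *Let the weights be uniform. Every $X$ has an anonymous Pareto $(m-1)$-MF aggregator. If $m\ge10$ and $n$ is even, some $X\subseteq\{0,1\}^m$ has no anonymous Pareto $\lambda$-MF aggregator with $\lambda<m-\lceil\log_2m\rceil-3$.*

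**Proof:** For the first part, take a quota rule $g$. Use the linear aggregator whose $j$th coefficient is $2g_j-1$, multiplied by $m$ when the vote on $j$ is unanimous. Any reported evaluation respects all unanimous issues, so the maximizer does too. Theorem 3.2 applies.

For the second part, put $k=\lceil\log_2m\rceil$ and let $p$ be the largest even number not exceeding $m-k$. Let $(\gamma_t)_{t\in\mathbb Z_p}$ be a simple cycle in $\{0,1\}^k$. One is obtained by following $p/2$ vertices of a Gray code in a facet and returning in the opposite facet. Hold any spare issue constant, and let $X$ consist of
$$y_{2t}=(c_t,\gamma_t),\qquad y_{2t+1}=(c_{t+1},\gamma_t)\qquad(t\in\mathbb Z_{2p}).$$

Split the voters into halves $A,B$. In profile $P_s$, let $A$ report $y_s$ and $B$ report $y_{s+2p}$. These reports have the same second component, so the outcome has it too. The outcome is thus within distance 1 of exactly one of the two reports, and we say that the corresponding half wins. By anonymity, $P_0$ and $P_{2p}$ have different winners. So do $P_s$ and $P_{s+1}$ for some $s$.

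Pass from $P_s$ to $P_{s+1}$ one voter at a time. Put $t=\lfloor s/2\rfloor$ and $U=\{y_{2t},\dots,y_{2t+3}\}$, and let $U'$ be $U$ with indices shifted by $2p$. The words $\gamma_t,\gamma_{t+1}$ differ in one issue, so the Pareto condition keeps the outcome in $U\cup U'$. Some single move switches it between $U$ and $U'$. By symmetry, assume that the mover's two reports lie in $U$. At one of them, $x$, she obtains $z\in U'$ and has an option $w\in U$. This lie gains at least $p-2$ issues.

It loses at most one. This is clear if $d(x,w)\le1$, which always holds when $s$ is even, since the second component then stays at $\gamma_t$. Let $s$ be odd. On the three issues that vary within $U$, after negations,
$$U=\{000,100,110,111\},\qquad U'=\{101,001,011,010\},\qquad x\in\{100,110\}.$$
The remaining pairs $(x,w)$ are $(100,111)$ and $(110,000)$. Losing two issues would require $z={*}00$ or $z=11{*}$ respectively, and $U'$ has no such point. Hence $\lambda\ge p-2\ge m-k-3$. ∎

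### 5.3 Corrections of majority

**Theorem 5.2:** *Let $n\ge3$ be odd and $\lambda\ge1$. If a correction of issue-by-issue majority on a $T$-cycle is $\lambda$-MF, then $\lambda\ge T/3-1$.*

**Proof:** We may assume that $T>6$. Place $n-3$ voters in antipodal pairs, which cancel on every issue. If one of the three remaining reports lies on a shortest arc between the other two, it is the majority and hence the outcome.

Suppose instead that the three reports cut the circle into arcs shorter than $T$. The outcome is again one of the reports. Indeed, if it were interior to one arc, the third voter could obtain either end of that arc by reporting it, contrary to (P1).

Start with reports $a,b,b'$ whose three arcs are within 1 of $2T/3$, and say that the outcome is $a$. Move this voter step by step towards $b$, until she reaches the antipode of $b'$. There the outcome is $b$. At the first step where the outcome is not her report, it is $b$ or $b'$, at distance at least $T/3-1$ from her. Her previous report is an option at distance at most 1. Now apply (P2). ∎

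So Proposition 3.4 is optimal up to a factor of 3 and an additive constant, for every weight vector.

### 5.4 Onto aggregators

**Theorem 5.3:** *Let $n\ge2$, $\lambda\ge1$ and*
$$T\ge54(\lambda+1)^2\min(n,\lambda+1).$$
*For every onto $\lambda$-MF aggregator $f$ on a $T$-cycle there is a voter $i$ such that $d(x^i,f(\mathbf x))<2(\lambda+1)$ at every profile $\mathbf x$. In particular, $f$ is not anonymous.*

When $\lambda=1$, a group of identical voters can be treated as a single voter. For $\lambda>1$ that argument is unavailable, since one member's lie may undo the loss caused by another's. The proof therefore moves voters individually.

Put $r=\lambda+1$ and $W=3r\min(n,r)$, so that $W\ge6r$ and $T\ge18rW$. We identify the circle with the reals modulo $2T$ and call the positive direction *right*. From here on, intervals denote arcs. The notation $z_A$ means that all members of $A$ report $z$. Each lemma also holds with left and right exchanged.

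**Lemma 5.4:** *Let the outcome be $z$, and let a voter report $z+e$ with $0<e\le T$. Moving her to a feasible point $z+t$ with $0\le t\le e/r$ leaves the outcome unchanged.*

**Proof:** By (P2) the new outcome is $z+s$ with $|s-t|\le\lambda t$, so $s\le e$. Property (P1) at her old report excludes $s>0$. At her new report it excludes $s<0$. ∎

**Lemma 5.5:** *Let $A,B$ partition $N$, and let $f(z_A,x_B)=z$, where all reports of $B$ lie in $[z+r,z+T]$. Then $A\ne\emptyset$, and $f(z'_A,x_B)=z'$ for some $z'\in(z,z+r]$.*

**Proof:** Let $z^+$ be the next feasible point to the right of $z$. Move the members of $A$ to $z^+$ one at a time. If the outcome never changed, Lemma 5.4 would let us move $B$ to $z^+$ as well while keeping the outcome $z$. This contradicts unanimity.

Let $z'$ be the first new outcome. By (P2) it is within $\lambda$ of $z^+$, and by (P1) it is not to the left of $z$. Move all of $A$ to $z'$, using (P3). ∎

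**Lemma 5.6:** *Let all reports lie in an arc $I$, and let the outcome be $z$. Then $d(z,I)<r$ if either (i) every point of $I$ is at distance less than $T$ from $z$, or (ii) $I$ has length at most $8W$.*

**Proof:** (i) If $d(z,I)\ge r$, then $I$ lies in $[z+r,z+T]$ or in $[z-T,z-r]$. This contradicts Lemma 5.5 with $A=\emptyset$.

(ii) Start from a unanimous profile in $I$, and reach the given one by single moves within $I$. By induction and (P2), each new outcome is within $\lambda(8W+r)+8W<T$ of every point of $I$. So (i) applies. ∎

Call a coalition $B$ *right-weak at* a feasible point $z$ if
$$f(z_{N\setminus B},y_B)\in[z-r,z]\quad\text{for every feasible }y\in(z,z+r].$$
Say that the reports of $B$ are *spread to the right of* $z$ if they lie in $[z+2r,z+T]$, and any two members with reports in $[z+2r,z+r^2)$ are at least $r$ apart. The left-hand notions are symmetric.

**Lemma 5.7:** *If the outcome is $z$ and the reports of $B$ are spread to the right of $z$, then $B$ is right-weak at $z$.*

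**Proof:** Take $z=0$, and move the voters outside $B$ to $0$. Fix a feasible $y\in(0,r]$. By Lemma 5.4, the members of $B$ in $[r^2,T]$ can be moved to $y$ without effect.

Move the remaining members to $y$, farthest first. We show that the outcome stays in $(-r,0]$. Suppose it is $u\in(-r,0]$ before the member at $e$ moves, and $u'$ afterwards. All reports then lie in $I=[0,e-r]$. By (P2), $d(y,u')\le2\lambda r$, so all of $I$ is within $3r^2<T$ of $u'$. Lemma 5.6(i) gives $u'\in(-r,e)$. Property (P1) at the report $e$ excludes $u'\in(u,e]$. Hence $u'\in(-r,u]$. ∎

Say that a coalition *sits at* a point $\theta$ of the circle if its reports are within $W$ of $\theta$ and, when $n<r$, are pairwise at least $r$ apart. We need two facts about such placements.

First, take any voters from coalitions whose seats are pairwise at least $3W$ apart. If their reports lie in $[z+W,z+T]$, they are spread to the right of $z$. For $n<r$ this follows from the spacing, and for $n\ge r$ it follows from $W\ge r^2$.

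Second, a coalition can be seated anywhere and *slid* along any arc. Put $\sigma=r+2$ if $n<r$, and $\sigma=0$ otherwise. To seat it at $\theta$, let member $i$ report the last feasible point at or before $\theta+i\sigma$. To slide it, change $\theta$ by at most 1 at a time, and update the members one by one. Throughout an update the reports are within $n\sigma+2\le W$ of the old $\theta$, and for $n<r$ they are at least $\sigma-2=r$ apart. Thus any two successive placements sit at a common point of the arc.

**Lemma 5.8:** *If $B$ is right-weak at some point, then $A=N\setminus B$ is left-weak at no point.*

**Proof:** By unanimity $N$ is nowhere weak, so assume that $A$ and $B$ are nonempty. Observe that

$(*)$ if $B$ is right-weak at $y$, then $A$ is not left-weak at any $y'\in(y,y+r]$.

Otherwise $f(y_A,y'_B)$ would lie in both $[y-r,y]$ and $[y',y'+r]$.

Let $B$ be right-weak at $y$. Seat $A$ at $y-3W$ and $B$ at $y+3W$. By Lemma 5.6(ii), the outcome $z$ is within $r$ of $[y-4W,y+4W]$.

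Suppose that $z\ge y+r$. The reports of $A$ are spread to the left of every point of $[y-W,z]$. Move $B$ to $z$ and apply the mirror image of Lemma 5.5 repeatedly. The outcome travels left in steps of at most $r$, so it visits $(y,y+r]$. By Lemma 5.7, $A$ is left-weak there, contrary to $(*)$.

Thus $z<y+r$. Starting again from the seated profile, move $A$ to $z$ and apply Lemma 5.5 until the outcome passes $y+W$. By Lemma 5.7, every half-open arc of length $r$ within $[y+r,y+W]$ contains a point at which $B$ is right-weak.

One such point lies in $(y+r,y+2r]$. Repeat the argument from that point, and continue around the circle. Since $W\ge4r$, every arc $[y'-r,y')$ contains a point at which $B$ is right-weak. Now $(*)$ proves the lemma. ∎

**Proof of Theorem 5.3:** Partition $N$ into two or three nonempty coalitions, with seats pairwise at least $T/4$ apart. Some report is at distance less than $W$ from the outcome. Otherwise the voters would split into a set spread to the right of the outcome and a set spread to its left, contradicting Lemmas 5.7 and 5.8. Only one coalition can contain such a report. Call it the *winner*.

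Sliding the winner keeps it the winner, as long as the seats remain at least $T/4$ apart. To see this, consider one move, with both placements sitting at $\theta$. The old outcome is within $3W$ of the mover's new report. By (P2), the new outcome is within $(3\lambda+1)W$ of $\theta$. Its distance from the reports of the other coalitions is at least $T/4-(3\lambda+2)W\ge W$.

Call a coalition *strong* if it is nowhere right-weak and nowhere left-weak.

*Two coalitions.* Seat $A$ and $B$ at antipodal points, and let $A$ be the winner. Slide $A$ to distance $T/2$ from the seat of $B$, on either side. Lemma 5.7 shows that $B$ is right-weak somewhere and left-weak somewhere. By Lemma 5.8, $A$ is strong. So exactly one of two complementary nonempty coalitions is strong.

*Three coalitions.* Seat $A,B,C$ at equally spaced points, and let $A$ be the winner. Slide $A$ towards $B$ until their seats are $T/4$ apart. Measured in that direction from the outcome, all reports of $B\cup C$ are at distances in
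$$[T/4-3W,\ 11T/12+3W]\subseteq[W,T].$$
By Lemma 5.7, $B\cup C$ is not strong, and therefore $A$ is. So every partition into three nonempty coalitions has a strong part.

We finish with the minimal coalition argument familiar from Arrow's theorem. Let $S$ be a minimal nonempty strong coalition. By the first case, $S$ exists and $S\ne N$. If $|S|\ge2$, split $S$ into two nonempty parts. Neither part is strong and neither is $N\setminus S$, contradicting the second case. So $S=\{i\}$.

A single report at distance at least $2r$ from the outcome is spread to one side of it. By Lemma 5.7, this never happens to voter $i$. Finally, an anonymous $f$ would give the same guarantee to two voters at antipodal points, which is impossible. ∎

**Corollary 5.9:** *Let $n\ge2$, $\lambda\ge1$, and let $\omega$ be any positive weights. For every $X$ to have an anonymous onto $\lambda$-MF aggregator, it is sufficient that $\Lambda(\omega)\le\lambda$, and necessary that*
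$$\Lambda(\omega)+1<54(\lambda+1)^2\min(n,\lambda+1).$$

**Proof:** For sufficiency, apply Proposition 3.4 to a quota rule. For necessity, apply Theorem 5.3 to the cycle with $T=\Lambda(\omega)+1$. ∎

### 5.5 An anonymous aggregator for the cycle

For fixed $n$, the quadratic dependence on $\lambda$ in Theorem 5.3 cannot be improved. We show this with a rounded version of a status quo rule, in the spirit of [BS14].

**Theorem 5.10:** *For $m\ge4$ and $n\ge2$, the cycle on $m$ issues with uniform weights has an anonymous, unanimous, $2\sqrt m$-MF aggregator. For each fixed $n\geq 2$, the best ratio of an anonymous onto aggregator on this cycle is therefore $\Theta(\sqrt m)$.*

**Proof:** Label the points by the integers in $(-m,m]$, and put $\delta=\lfloor\sqrt m\rfloor$. Choose integers $0=t_0<\dots<t_k=m$ with first gap in $[\delta,2\delta)$ and all other gaps equal to $\delta$. The *cells* are $\{0\}$, the arcs $(t_{a-1},t_a]$ and $[-t_a,-t_{a-1})$ for $1\le a<k$, and the remaining arc around $m$. The *head* of a cell is its point farthest from $0$. The aggregator has two clauses.

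1. If all reports lie in one cell, take the interval they span in it, and select its point nearest to the head.
2. Otherwise, replace each report by the head of its cell and discard the heads equal to $m$. If the rest are all positive or all negative, select the one nearest to $0$. If not, select $0$.

This rule is anonymous and unanimous.

Fix the reports of all voters but one, whose opinion is $x$. Let $\mu$ be the result of applying the second clause to the fixed reports, with $\mu=m$ if all are discarded. By symmetry assume that $\mu\ge0$. Let $K=[0,\mu]$ if $\mu<m$, and let $K$ be the whole circle otherwise.

The voter's options are the heads in $K$, with one addition. If the fixed reports lie in one cell, she can also obtain the interval joining $\mu$ to the nearest point of their span.

Suppose that the head of her cell lies in $K$. Truthfully she obtains the option in her own cell that is nearest to her. A lie that changes the outcome then loses at least one issue and gains fewer than $2\delta$.

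Otherwise $\mu<m$ and all options lie in $[0,\mu]$. If $\mu=0$ she has no influence, so assume that $\mu\ge\delta$. There are three cases.

- If $\mu<x\le m$, she obtains $\mu$ and can gain nothing.
- If $-m<x<-m+\delta$, she obtains $\mu$, and her antipode lies in $(0,\delta)$. A change of outcome loses at least one issue and gains fewer than $\delta$.
- If $-m+\delta\le x<0$, she obtains $0$, and her antipode is at least $\delta$. To gain anything she must move the outcome past her antipode, losing at least $\delta$ issues.

The ratio is at most $\max(2\delta,m/\delta)\le2\sqrt m$. The lower bound is Theorem 5.3 with $T=m$. ∎

We do not know whether, with uniform weights, every space has an anonymous onto aggregator of ratio $o(m)$. By Theorems 5.1 and 5.2, such aggregators could not always be Pareto when $n$ is even, nor always be corrections of majority when $n\ge3$ is odd.
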